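# The Exact Nonergodic Complexity of Saddle Point Problems and an Optimal Generalized Primal–Dual Hybrid Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Ma and Yuan proved that their generalized primal–dual hybrid gradient (PDHG) framework reduces the optimality residual of a bilinearly coupled convex–concave problem at the rate $O(1/\sqrt N)$. We determine exactly how far this estimate can be improved. We compare all deterministic methods that solve $N$ primal proximal subproblems, with arbitrary centers and proximal parameters, on problems of unrestricted dimension. In the metric of the framework, the best possible factor is $L\sqrt{\alpha\beta/(rs)}/N$ for every $N$. Here $L$ bounds the norm of the coupling matrix, and $r,s,\alpha,\beta$ are the parameters defining the metric. In the Euclidean metric the best factor is $L/N$, half that of the Halpern-accelerated PDHG with both proximal parameters equal to $L$. When the initial error and the required residual are described by two ellipsoids, each with one radius per block, the exact complexity is the sum of a primal and a dual term, rounded up. All these values are attained by a PDHG scheme that is anchored after each half-step. The lower bounds already hold for polyhedral problems.

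**Keywords** Convex programming · Saddle point problem · Primal–dual hybrid gradient method · Nonergodic convergence rate · Lower complexity bound · Halpern iteration

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y).\tag{1.1}$$

The sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are closed and convex, the functions $\theta_1,\theta_2$ are real-valued and convex, and $\|A\|\le L$. We write $u=(x,y)$ and assume that the set $\Omega^*$ of saddle points is nonempty.

The primal–dual hybrid gradient method (PDHG) [3] alternates between two subproblems with parameters $r,s>0$:

$$\begin{aligned}\tilde x(u)&=\arg\min\{\Phi(x',y)+\tfrac r2\|x'-x\|^2\mid x'\in\mathcal X\},\\ \tilde y(u)&=\arg\max\{\Phi(x,y')-\tfrac s2\|y'-y\|^2\mid y'\in\mathcal Y\}.\end{aligned}\tag{1.2}$$

He, Ma and Yuan [7] embedded them in the prediction-correction framework

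$$\begin{cases}\tilde x^k=\tilde x(u^k),\qquad \tilde y^k=\tilde y\big(\tilde x^k+\tau(\tilde x^k-x^k),\,y^k\big),\\ x^{k+1}=x^k-\alpha(x^k-\tilde x^k),\qquad y^{k+1}=y^k-\beta(y^k-\tilde y^k).\end{cases}\tag{1.3}$$

They take $rs>L^2$, $\tau\in(0,1]$, $\beta=\alpha/\tau$, and $\alpha$ in an explicit interval. Their Theorem 5.5 gives a constant $c_0>0$ such that

$$\|u^{N-1}-u^N\|_H\le\frac{\|u^0-u^*\|_H}{\sqrt{c_0N}},\qquad H=\begin{pmatrix}\frac r\alpha I&\frac1\beta A^T\\ \frac1\beta A&\frac s\beta I\end{pmatrix}.\tag{1.4}$$

The left-hand side is the $H^{-1}$-norm of an optimality residual of the last predictor (see Sect. 2.1). We ask for the smallest factor that can replace $1/\sqrt{c_0N}$ when the subproblems may be combined in any way.

Later work has enlarged the admissible step sizes of PDHG [2, 17] and has settled the order of the answer. Halpern's iteration [6] reduces the residual of a nonexpansive map at the rate $O(1/N)$, with the sharp constant found by Lieder [10] and Kim [9]. It applies to PDHG through the proximal point interpretation in [8]; see [12, 18]. Park and Ryu [16] proved that it is exactly optimal for general nonexpansive maps and maximal monotone operators. This does not decide our question. The problems (1.1) form a smaller class, and a method for them can inspect the blocks separately and vary the proximal parameters.

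Lower bounds within the class (1.1) come from a single linear system; see Nemirovsky [13] and Ouyang and Xu [15]. For $N$ alternating pairs of matrix-vector products, this route gives a Euclidean factor of about $L/(2N)$. The bound of Yoon and Ryu [19] is about $L/N$ when the two products of each pair are formed simultaneously, but it too gives only about $L/(2N)$ for alternating methods. On the other side, the Halpern-accelerated PDHG with $r=s=L$ guarantees $2L/N$. We show that both sides can be improved, and that the exact value is $L/N$.

The optimal method uses the two reflections

$$S_xu=(2\tilde x(u)-x,\ y),\qquad S_yu=(x,\ 2\tilde y(u)-y).$$

Their composition $S_yS_x$ is the limiting member $\tau=1$, $\alpha=\beta=2$ of (1.3). Fix $\omega\in(0,1)$ and put

$$(S_j,t_j)=(S_y,\ j+2-2\omega)\ \text{ for even }j,\qquad (S_j,t_j)=(S_x,\ j+1)\ \text{ for odd }j.$$

Starting from $z^0=u^0$, we compute

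$$z^{j+1}=u^0+\frac{t_j}{t_{j+1}}(S_jz^j-u^0),\qquad j=0,\dots,2N-2,\tag{1.5a}$$

$$z^{2N}=u^0+\omega(S_xz^{2N-1}-u^0)+(1-\omega)\Big(1-\frac\omega N\Big)(z^{2N-2}-u^0),\tag{1.5b}$$

$$\hat u=\big(\tilde x(z^{2N-1}),\ \tilde y(z^{2N})\big).\tag{1.5c}$$

The scheme solves $N$ subproblems in $x$ and $N+1$ in $y$. Only its closing correction depends on $N$.

We prove that (1.5) is exactly optimal among deterministic methods that solve $N$ subproblems in $x$, when the dimension is unrestricted. In the metric of (1.4), the optimal factor is $L\sqrt{\alpha\beta/(rs)}/N$.

We also treat different metrics for the initial error and the residual. Suppose that $u^0-u^*$ lies in an ellipsoid with block radii $R_x,R_y$, and that the residual must lie in one with block radii $\epsilon_x,\epsilon_y$. Then the necessary and sufficient number of $x$-subproblems is

$$\left\lceil\frac L2\Big(\frac{R_x}{\epsilon_y}+\frac{R_y}{\epsilon_x}\Big)\right\rceil.\tag{1.6}$$

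A single linear system accounts for only the larger term in (1.6). We obtain the sum from a resisting oracle, in the sense of [14], that hides a primal and a dual difficulty together. Each query makes a fixed total amount of progress on the two, however it mixes them. To our knowledge, this argument and the scheme (1.5) are new.

Section 2 defines the residual and collects two properties of the reflections. Section 3 estimates the rate of (1.5), and Sect. 4 constructs the hard problems. Section 5 combines the two into exact complexity results, and Sect. 6 concludes.

## 2 Variational Inequality Preliminaries

This section fixes the measure of accuracy and expresses it through $S_x$ and $S_y$.

### 2.1 The Residual of (1.1)

Let $\Omega=\mathcal X\times\mathcal Y$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and $F(u)=(-A^Ty,Ax)$. We call $\rho=(p,q)$ a *residual* of $\hat u$, and write $\rho\in T(\hat u)$, if

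$$\hat u\in\Omega,\qquad\theta(u)-\theta(\hat u)+(u-\hat u)^T(F(\hat u)-\rho)\ge0,\quad\forall u\in\Omega.$$

Let $\vartheta_1,\vartheta_2$ be $\theta_1,\theta_2$ plus the indicator functions of $\mathcal X,\mathcal Y$, respectively. Then

$$T(x,y)=(\partial\vartheta_1(x)-A^Ty)\times(\partial\vartheta_2(y)+Ax),$$

and $u\in\Omega^*$ if and only if $0\in T(u)$. The accuracy of $\hat u$ is the least norm of an element of $T(\hat u)$. It is $+\infty$ if this set is empty.

For (1.3), the relations (2.7), (2.8) and (3.1a) of [7] say that $H(u^k-u^{k+1})\in T(\tilde u^k)$. Thus (1.4) bounds the accuracy of $\tilde u^{N-1}$ in the $H^{-1}$-norm.

### 2.2 Characterization of the Half-Steps

Assume $rs\ge L^2$. The matrices

$$P_\pm=\begin{pmatrix}rI&\pm A^T\\ \pm A&sI\end{pmatrix}$$

are then positive semidefinite, and we denote their seminorms by $\|\cdot\|_\pm$. The optimality conditions of (1.2) are

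$$\begin{aligned}g_x(u)&:=r(x-\tilde x(u))+A^Ty\in\partial\vartheta_1(\tilde x(u)),\\ g_y(u)&:=s(y-\tilde y(u))-Ax\in\partial\vartheta_2(\tilde y(u)).\end{aligned}\tag{2.1}$$

In particular, both reflections fix every saddle point. The next lemma is the counterpart of the nonexpansiveness of reflected resolvents [11].

**Lemma 2.1** *For all $u,u'$, we have*

$$\|S_xu-S_xu'\|_-\le\|u-u'\|_+,\qquad\|S_yu-S_yu'\|_+\le\|u-u'\|_-.$$

*Proof* Let $\Delta$ denote the difference between the values of a quantity at $u$ and at $u'$. Expanding the squares gives

$$\begin{aligned}\|\Delta u\|_+^2-\|\Delta S_xu\|_-^2&=4\,\Delta\tilde x^T\big(r(\Delta x-\Delta\tilde x)+A^T\Delta y\big)=4\,\Delta\tilde x^T\Delta g_x,\\ \|\Delta u\|_-^2-\|\Delta S_yu\|_+^2&=4\,\Delta\tilde y^T\big(s(\Delta y-\Delta\tilde y)-A\Delta x\big)=4\,\Delta\tilde y^T\Delta g_y.\end{aligned}$$

Both are nonnegative because subdifferentials are monotone. □

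Any two half-steps, one of each kind, produce a residual.

**Lemma 2.2** *For any $u,u'$, let $d_+=u-S_yu'$ and $d_-=u'-S_xu$. Then*

$$\tfrac12(P_+d_++P_-d_-)\in T\big(\tilde x(u),\tilde y(u')\big).$$

*Proof* Write $\tilde x=\tilde x(u)$ and $\tilde y=\tilde y(u')$. Then $d_+=(x-x',\,y+y'-2\tilde y)$ and $d_-=(x+x'-2\tilde x,\,y'-y)$. Hence

$$\tfrac12(P_+d_++P_-d_-)=\begin{pmatrix}r(x-\tilde x)+A^T(y-\tilde y)\\ s(y'-\tilde y)+A(\tilde x-x')\end{pmatrix}=\begin{pmatrix}g_x(u)-A^T\tilde y\\ g_y(u')+A\tilde x\end{pmatrix},$$

and (2.1) gives the assertion. □

## 3 Convergence Rate of (1.5)

We assume $rs\ge L^2$ throughout this section. In the proofs we take $u^0=0$. This is no restriction, because translating the variables gives a problem of the form (1.1) with the same $A$ and the same residuals.

Let $\|\cdot\|_{(j)}$ be $\|\cdot\|_-$ for even $j$ and $\|\cdot\|_+$ for odd $j$. Define

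$$E_j=\|z^j\|_{(j)}^2-\|S_jz^j\|_{(j+1)}^2,\qquad 0\le j\le 2N.$$

Both seminorms satisfy the identity

$$\|t'z'-tz\|^2=tt'\|z'-z\|^2+(t'-t)\big(t'\|z'\|^2-t\|z\|^2\big).$$

We apply it to $z^j,z^{j+2}$ and to their images under $S_j=S_{j+2}$, and subtract. By Lemma 2.1, for $t,t'>0$ and $0\le j\le2N-2$,

$$\|t'z^{j+2}-tz^j\|_{(j)}^2-\|t'S_jz^{j+2}-tS_jz^j\|_{(j+1)}^2\ge(t'-t)(t'E_{j+2}-tE_j).\tag{3.1}$$

We first analyze the steps (1.5a). The argument adapts the telescoping proof for Halpern's iteration [10] to half-steps.

**Lemma 3.1** *Let $u^0=0$. For $1\le j\le2N-1$, we have*

$$V_j:=\|t_jS_jz^j-t_{j-1}z^{j-1}\|_{(j+1)}^2+2t_{j-1}E_{j-1}+2t_jE_j\le0.$$

*Proof* Since $z^0=0$, $t_1=2$, $2z^1=t_0S_0z^0$ and $0<t_0<2$, we have

$$V_1=4\|z^1\|_+^2-2t_0\|S_0z^0\|_+^2=t_0(t_0-2)\|S_0z^0\|_+^2\le0.$$

For $1\le j\le2N-2$, use (3.1) with index $j-1$, $t=t_{j-1}$ and $t'=t_{j+1}=t+2$. By (1.5a), $t_{j+1}z^{j+1}=t_jS_jz^j$ and $t_{j-1}S_{j-1}z^{j-1}=t_jz^j$. With these substitutions, (3.1) reads $V_{j+1}\le V_j$. □

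The closing correction turns this estimate into a bound on a residual. The relevant matrix is

$$P=\omega P_++(1-\omega)P_-=\begin{pmatrix}rI&(2\omega-1)A^T\\ (2\omega-1)A&sI\end{pmatrix},$$

which is positive definite because $|2\omega-1|<1$.

**Theorem 3.2** *Let $rs\ge L^2$, $\omega\in(0,1)$ and $N\ge1$. The output $\hat u$ of (1.5) has a residual $\rho\in T(\hat u)$ such that*

$$N\|\rho\|_{P^{-1}}^2\le\rho^T(u^0-u^*),\qquad\forall u^*\in\Omega^*.\tag{3.2}$$

*Proof* Put $\ell=2N-1$, $t=t_{\ell-1}/t_\ell=1-\omega/N$, and

$$d=S_xz^\ell-tz^{\ell-1},\qquad d_+=z^\ell-S_yz^{\ell+1},\qquad d_-=z^{\ell+1}-S_xz^\ell.$$

By Lemma 2.2, $\rho=\frac12(P_+d_++P_-d_-)$ belongs to $T(\hat u)$. By (1.5b), $z^{\ell+1}-tz^{\ell-1}=\omega d$ and $d_-=-(1-\omega)d$.

Dividing $V_\ell\le0$ by $4N$, we get

$$tE_{\ell-1}+E_\ell\le-N\|d\|_-^2.$$

Next, use (3.1) with $j=\ell-1$, this $t$, and $t'=1$. Since $tS_yz^{\ell-1}=z^\ell$, we get

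$$E_{\ell+1}-tE_{\ell-1}\le\frac N\omega\big(\omega^2\|d\|_-^2-\|d_+\|_+^2\big).$$

The sum of these inequalities is

$$E_\ell+E_{\ell+1}\le-ND,\qquad D:=\frac{\|d_+\|_+^2}{\omega}+\frac{\|d_-\|_-^2}{1-\omega}.\tag{3.3}$$

Since $u^*$ is fixed by both reflections, Lemma 2.1 yields

$$\begin{aligned}0&\le\|z^\ell-u^*\|_+^2-\|S_xz^\ell-u^*\|_-^2+\|z^{\ell+1}-u^*\|_-^2-\|S_yz^{\ell+1}-u^*\|_+^2\\&=E_\ell+E_{\ell+1}-4\rho^Tu^*.\end{aligned}\tag{3.4}$$

Finally, for every $\zeta$, the Cauchy–Schwarz inequality gives

$$2\rho^T\zeta\le\|d_+\|_+\|\zeta\|_++\|d_-\|_-\|\zeta\|_-\le\sqrt D\,\|\zeta\|_P.$$

Hence $4\|\rho\|_{P^{-1}}^2\le D$. Together with (3.3) and (3.4), this proves (3.2). □

## 4 How to Construct Hard Problems

An $x$-subproblem in (1.2) is an evaluation of the map

$$(a,r)\mapsto\arg\min\{\theta_1(x)+\tfrac r2\|x-a\|^2\mid x\in\mathcal X\}.\tag{4.1}$$

We charge a method for these evaluations only.

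**Definition 4.1** An *$N$-step method* is a deterministic rule that is given $A,\theta_2,\mathcal Y,u^0$ and the constants describing the problem class. It learns about $\theta_1$ and $\mathcal X$ only through $N\ge1$ evaluations of (4.1), at adaptively chosen $a\in\mathbb R^n$ and $r>0$. It then outputs an arbitrary point $\hat u=(\hat x,\hat y)$.

There is no linear span assumption and no limit on computation with $A$, $\theta_2$ and $\mathcal Y$. The definition covers (1.3) and (1.5), as well as their deterministic variants with averaging, restarts or adaptive scalar step sizes.

For $R_x,R_y>0$, we consider problems that have a saddle point satisfying

$$\frac{\|x^0-x^*\|^2}{R_x^2}+\frac{\|y^0-y^*\|^2}{R_y^2}\le1.\tag{4.2}$$

### 4.1 A Resisting Oracle

We give the method the data

$$m=2N+2,\quad n=2m,\quad A=L\,(I_m\ \ 0),\quad\mathcal Y=\mathbb R^m,\quad\theta_2=0,\quad u^0=0.\tag{4.3}$$

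Let $J=\operatorname{diag}(-I_m,I_m)$. Its eigenspaces for $+1$ and $-1$ are $\mathcal E_+=\ker A$ and $\mathcal E_-=\operatorname{range}A^T$, respectively.

In the next lemma, $\bar x$ and $\bar g$ will determine a saddle point, while $v$ and $w$ will certify that the residual is large. The numbers $\mu$ and $\nu$ measure primal and dual progress.

**Lemma 4.2** *Let $\xi,\eta>0$. The queries $(a_i,r_i)$ of any $N$-step method can be answered by points $x_1,\dots,x_N$ with the following property. Put $g_i=r_i(a_i-x_i)$. There are $\bar x,w\in\mathcal E_+$, $\bar g,v\in\mathcal E_-$ and $\mu,\nu\ge0$ with $\mu+\nu=2N$ such that*

$$\|v\|^2=\mu,\quad\|\bar x\|^2=\xi^2\mu,\quad\|w\|^2=\nu,\quad\|\bar g\|^2=\eta^2\nu,\tag{4.4}$$

$$(x_i-\bar x)^T(g_j-\bar g)=0,\quad v^Tx_i=\xi,\quad w^Tg_j=\eta,\qquad\forall i,j.\tag{4.5}$$

*All these vectors lie in a $J$-invariant subspace $W$ with $\dim(W\cap\mathcal E_\pm)\le2N$.*

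*Proof* Take an auxiliary Euclidean plane $O$, orthogonal to $\mathbb R^n$, with orthonormal basis $o_1,o_2$. We maintain a $J$-invariant subspace $W\subseteq\mathbb R^n$ and a subspace $U\subseteq W\oplus O$. The symbol $U^\perp$ denotes the orthogonal complement in $W\oplus O$. After $k$ queries, we require:

- (a) $\dim(W\cap\mathcal E_\pm)\le2k$, $\ \bar x,w\in W\cap\mathcal E_+$, $\ \bar g,v\in W\cap\mathcal E_-$, and (4.4) holds with $\mu+\nu=2k$;
- (b) $v+o_1\in U^\perp$ and $w+o_2\in U$;
- (c) for $i\le k$, we have $x_i,g_i\in W$, $\ x_i\in\bar x+\xi o_1+U$ and $g_i\in\bar g+\eta o_2+U^\perp$.

For $k=0$, take $W=\{0\}$, $U=\operatorname{span}\{o_2\}$ and $\bar x=\bar g=v=w=0$.

Let $(a,r)$ be the next query. First replace $W$ by $W+\operatorname{span}\{a,Ja\}$, keeping $U$ unchanged. This preserves (b) and (c). With $\Pi_U$ the orthogonal projector onto $U$, set

$$x=\bar x+\xi o_1+\Pi_U\big(a-\bar x-\xi o_1-(\bar g+\eta o_2)/r\big),\qquad g=r(a-x).$$

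Then

$$x\in\bar x+\xi o_1+U,\qquad g\in\bar g+\eta o_2+U^\perp.\tag{4.6}$$

Since $a\in W$, the $O$-components of $x$ and $g$ are multiples of a single unit vector

$$f=\gamma_1o_1+\gamma_2o_2,\qquad\gamma_1^2+\gamma_2^2=1.$$

Choose unit vectors $e_\pm\in\mathcal E_\pm$ orthogonal to $W$, and put $e=(e_++e_-)/\sqrt2$. Then $e$ and $Je$ are orthonormal. Let $W'=W\oplus\operatorname{span}\{e,Je\}$. Let $\iota:W\oplus O\to W'\oplus O$ be the linear isometry that sends $f$ to $e$ and fixes the vectors orthogonal to $f$. The orthogonal complement of its range is $\operatorname{span}\{f,Je\}$. We define

$$U'=\iota(U)\oplus\operatorname{span}\{f+Je\},\quad\text{so that}\quad U'^\perp=\iota(U^\perp)\oplus\operatorname{span}\{f-Je\}.$$

Our answer is $x_{k+1}=\iota x\in W'$, which gives $g_{k+1}=\iota g\in W'$. We update

$$\begin{aligned}\bar x'&=\bar x+\xi\gamma_1(e+Je),&v'&=v+\gamma_1(e-Je),\\ \bar g'&=\bar g+\eta\gamma_2(e-Je),&w'&=w+\gamma_2(e+Je).\end{aligned}$$

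Property (a) holds with $\mu'=\mu+2\gamma_1^2$ and $\nu'=\nu+2\gamma_2^2$. Since $\iota o_i=o_i+\gamma_i(e-f)$, we have

$$\begin{aligned}\bar x'+\xi o_1&=\iota(\bar x+\xi o_1)+\xi\gamma_1(f+Je),&v'+o_1&=\iota(v+o_1)+\gamma_1(f-Je),\\ \bar g'+\eta o_2&=\iota(\bar g+\eta o_2)+\eta\gamma_2(f-Je),&w'+o_2&=\iota(w+o_2)+\gamma_2(f+Je).\end{aligned}$$

The right column gives (b). The left column gives (c): for the new answer by (4.6), and for the earlier ones because $\iota$ fixes $W$. This completes the induction.

After $N$ queries, (b) and (c) show that the three inner products

$$(x_i-\bar x-\xi o_1)^T(g_j-\bar g-\eta o_2),\quad(v+o_1)^T(x_i-\bar x-\xi o_1),\quad(w+o_2)^T(g_j-\bar g-\eta o_2)$$

vanish. Since $v^T\bar x=w^T\bar g=0$, this is (4.5). □

### 4.2 Realization by a Convex Problem

It remains to find a problem that produces these answers and on which the output is inaccurate. The output need not be one of the answers.

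**Theorem 4.3** *Let $\kappa\in(0,1)$. For every $N$-step method there is a problem (1.1) with the data (4.3), with $\mathcal X$ an affine subspace and $\theta_1$ a maximum of at most two affine functions, such that:*

*(i) some saddle point satisfies (4.2) and $Ax^*=0$;*

*(ii) there are $\hat w\in\ker A$ and $\hat v\in\mathbb R^m$ with $\|\hat w\|^2+\|\hat v\|^2=1$ and*

$$\hat w^Tp=\frac{\kappa LR_y}{2N},\qquad\hat v^Tq=\frac{\kappa LR_x}{2N},\qquad\forall(p,q)\in T(\hat u).\tag{4.7}$$

*Proof* Apply Lemma 4.2 with $\xi=\kappa R_x/\sqrt{2N}$ and $\eta=\kappa LR_y/\sqrt{2N}$, and let $\hat u$ be the resulting output. Put

$$y^*=A\bar g/L^2,\qquad\hat w=w/\sqrt{2N},\qquad\hat v=Av/(L\sqrt{2N}).$$

Then $A^Ty^*=\bar g$. By (4.4), $\|\hat w\|^2+\|\hat v\|^2=1$ and

$$\|\bar x\|^2/R_x^2+\|y^*\|^2/R_y^2=\kappa^2(\mu+\nu)/(2N)<1.$$

We shall choose $x^*\in\ker A$ arbitrarily close to $\bar x$, so that (4.2) holds. We shall also choose $\theta_1$ and $\mathcal X$ so that

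$$g_i\in\partial\vartheta_1(x_i)\ \ (1\le i\le N),\qquad\bar g\in\partial\vartheta_1(x^*).\tag{4.8}$$

The first relation says that all answers are correct. The method, being deterministic, therefore outputs $\hat u$ on this problem. The second relation, with $Ax^*=0$, says that $(x^*,y^*)\in\Omega^*$.

Let $\mathcal M$ be the affine hull of $x_1,\dots,x_N$, and let $\delta>0$ be small.

*Case I: $\hat x\in\mathcal M$.* Let $\Gamma=\operatorname{span}\{g_j-g_1\mid j\le N\}$, and set

$$x^*=\bar x-\delta w,\qquad\mathcal X=\bar x+\Gamma^\perp,\qquad\theta_1(x)=\max\{g_1^T(x-x^*),\ \bar g^T(x-x^*)\}.$$

By (4.5), $\mathcal M\subseteq\mathcal X$ and $w\perp\Gamma$, so $x^*\in\mathcal X$. Both pieces of $\theta_1$ are active at $x^*$. For $x\in\mathcal M$, (4.5) gives

$$(g_1-\bar g)^T(x-x^*)=\delta\eta>0.$$

Only the first piece is active there, so $\partial\vartheta_1(x)=g_1+\Gamma$. This proves (4.8).

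Moreover, every $(p,q)\in T(\hat u)$ satisfies $p\in g_1+\Gamma-A^T\hat y$ and $q=A\hat x$. Hence $w^Tp=\eta$ and $(Av)^Tq=L^2v^T\hat x=L^2\xi$, which is (4.7).

*Case II: $\hat x\notin\mathcal M$.* Since $m=2N+2$, there is a unit vector $e\in\mathcal E_+$ orthogonal to $W$ and to $\hat x$. Set

$$x^*=\bar x+\delta e,\qquad\mathcal X=\operatorname{aff}\{x_1,\dots,x_N,x^*\},\qquad\theta_1(x)=\bar g^Tx.$$

Each $g_j-\bar g$ is orthogonal to every $x_i-x^*$, so (4.8) holds. The points of $\mathcal X$ orthogonal to $e$ are exactly those of $\mathcal M$. Thus $\hat x\notin\mathcal X$ and $T(\hat u)=\emptyset$, so (ii) holds vacuously. □

### 4.3 Counting Matrix-Vector Products

In many applications the subproblems are cheap, and products with $A$ and $A^T$ dominate the cost. The same construction principle applies to that cost, with a loss of three steps.

**Theorem 4.4** *Consider a deterministic method that is given $\theta_1,\theta_2,\mathcal X,\mathcal Y$ and $u^0=0$. Suppose that it learns about $A$ only through $N$ products with $A^T$ and $K$ products with $A$, in any order. There is an unconstrained problem (1.1), with $m=n=K+2N+5$, linear $\theta_1,\theta_2$, $\|A\|\le L$ and a saddle point satisfying (4.2), on which the residual $(p,q)$ of the output satisfies*

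$$\hat w^Tp=\frac{LR_y}{2(N+3)},\qquad\hat v^Tq=\frac{LR_x}{2(N+3)}$$

*for some $\hat w,\hat v$ with $\|\hat w\|^2+\|\hat v\|^2=1$.*

*Proof* By scaling $\Phi$, assume $L=1$. Put $\xi=R_x/\sqrt{N+3}$ and $\eta=R_y/\sqrt{N+3}$. Choose a unit vector $e_0\in\mathbb R^n$ and orthonormal $o_1,o_2\in\mathbb R^m$. Fix once and for all

$$b=\tfrac\xi2o_1,\qquad c=-\tfrac\eta2e_0,\qquad\theta_1(x)=c^Tx,\qquad\theta_2(y)=-b^Ty.$$

The residual is then $(p,q)=(c-A^T\hat y,\ A\hat x-b)$.

We update $o_1,o_2$, their span $O$, and the following objects, whose initial values are

$$W_x=\operatorname{span}\{e_0\},\quad W_y=O,\quad B=-\tfrac12o_2e_0^T,\quad x^*=0,\quad w=e_0,\quad y^*=\eta o_2,\quad v=o_1.$$

The matrix $B$ always vanishes on $W_x^\perp$ and has its range in $W_y$. The vectors $x^*,w$ stay in $W_x$, and $y^*,v,o_1,o_2$ stay in $W_y$. We maintain

$$\begin{gathered}BB^T+\tfrac12\Pi_O\preceq I,\qquad Bx^*=b-\tfrac\xi2o_1,\qquad Bw=-\tfrac12o_2,\\ B^Ty^*=c,\qquad B^Tv=0,\qquad\Pi_Oy^*=\eta o_2,\qquad\Pi_Ov=o_1.\end{gathered}\tag{4.9}$$

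An *extension* along a unit vector $f=\gamma_1o_1+\gamma_2o_2$ chooses unit vectors $e\perp W_x$ and $f'\perp W_y$, adjoins them to these subspaces, and sets

$$\begin{gathered}B\leftarrow B+\tfrac12(f-f')e^T,\qquad o_i\leftarrow o_i+\gamma_i(f'-f),\\ x^*\leftarrow x^*+\xi\gamma_1e,\quad w\leftarrow w+\gamma_2e,\quad y^*\leftarrow y^*+\eta\gamma_2f',\quad v\leftarrow v+\gamma_1f'.\end{gathered}$$

The new $o_1,o_2$ are orthonormal, and substitution verifies the equalities in (4.9). The matrix $BB^T+\frac12\Pi_O$, which was supported on the old $W_y$, changes by

$$\tfrac14(f-f')(f-f')^T-\tfrac12ff^T+\tfrac12f'f'^T\preceq f'f'^T.$$

So the inequality in (4.9) persists. The values $v^Tb=\xi/2$ and $w^Tc=-\eta/2$ do not change.

When the method requests $Ax$, we adjoin $x$ to $W_x$ and return $Bx$. When it requests $A^Ty$, we adjoin $y$ to $W_y$, extend along a unit vector of $O$ of which $\Pi_Oy$ is a multiple, and return $B^Ty$. Later extensions preserve these answers: $x$ is orthogonal to every later $e$, and $y$ is orthogonal to every later $O$ and $f'$.

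After the output, adjoin $\hat x$ to $W_x$ and $\hat y$ to $W_y$. Extend along $o_1$, then along $o_2$, and put $A=(I-o_1o_1^T)B$. The final $o_1,o_2$ are orthogonal to $b$, $\hat y$, $B\hat x$, every queried $y$ and every returned $Bx$. Therefore $A$ reproduces all answers. By (4.9), $\|A\|\le1$, $Ax^*=b$, $A^Ty^*=c$, and

$$w^Tp=-\eta/2,\qquad(v-o_1)^Tq=-\xi/2.$$

Let $\mu=\sum\gamma_1^2$ and $\nu=1+\sum\gamma_2^2$, the sums running over all $N+2$ extensions. Then $\mu+\nu=N+3$ and

$$\|x^*\|^2=\xi^2\mu,\quad\|v-o_1\|^2=\mu,\quad\|y^*\|^2=\eta^2\nu,\quad\|w\|^2=\nu.$$

Thus (4.2) holds, and we may take $(\hat w,\hat v)=-(w,\,v-o_1)/\sqrt{N+3}$. □

## 5 Exact Complexity

We now match Theorem 3.2 with Theorem 4.3. All worst cases are taken over problems of arbitrary dimension with $\|A\|\le L$.

### 5.1 Complexity in the Metric of the Framework

Let $h_1,h_2>0$ and $|h_0|L<\sqrt{h_1h_2}$, and consider the positive definite matrix

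$$H=\begin{pmatrix}h_1I&h_0A^T\\ h_0A&h_2I\end{pmatrix}.$$

**Theorem 5.1** *For every $N\ge1$, the smallest $C$ for which some $N$-step method guarantees*

$$\inf_{\rho\in T(\hat u)}\|\rho\|_{H^{-1}}\le C\,\|u^0-u^*\|_H,\qquad\forall u^*\in\Omega^*,$$

*is $C=L/(N\sqrt{h_1h_2})$. It is attained by (1.5) with*

$$r=L\sqrt{h_1/h_2},\qquad s=L\sqrt{h_2/h_1},\qquad2\omega-1=Lh_0/\sqrt{h_1h_2}.$$

*Proof* For these parameters, $rs=L^2$ and $P=LH/\sqrt{h_1h_2}$. The upper bound follows from (3.2) and $\rho^T(u^0-u^*)\le\|\rho\|_{H^{-1}}\|u^0-u^*\|_H$.

Conversely, apply Theorem 4.3 with $R_x=h_1^{-1/2}$ and $R_y=h_2^{-1/2}$. Since $Ax^*=0$, we have $\|u^0-u^*\|_H\le1$. Since $A\hat w=0$, the vector $\zeta=(R_x\hat w,R_y\hat v)$ satisfies $\|\zeta\|_H=1$. By (4.7), every $\rho\in T(\hat u)$ obeys

$$\|\rho\|_{H^{-1}}\ge\rho^T\zeta=\kappa LR_xR_y/N.$$

Letting $\kappa\to1$ gives the lower bound. □

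We record three special cases.

**Case I: the matrix in (1.4).** Here $(h_1,h_2,h_0)=(r/\alpha,\,s/\beta,\,1/\beta)$, where $r,s$ are the parameters of (1.3). The hypothesis reads $\tau L^2<rs$, so it holds for every scheme admitted in [7]. The factor $1/\sqrt{c_0N}$ can thus be replaced by

$$\frac LN\sqrt{\frac{\alpha\beta}{rs}},$$

and by nothing smaller for any $N$-step method.

This improvement requires leaving (1.3), by a familiar rotation argument (compare [4]). Take the unconstrained scalar problem $\Phi=-\sigma xy$ with $\sigma^2=rs/N$. For large $N$, the iteration matrix of (1.3) has nonreal eigenvalues $\lambda,\bar\lambda$ with

$$|1-\lambda|^2=\alpha\beta/N,\qquad|\lambda|^2=1-\beta(1+\tau-\alpha)/N.$$

The map $u^0\mapsto u^{N-1}-u^N$ has operator $H$-norm at least $|\lambda|^{N-1}|1-\lambda|$, which is of order $1/\sqrt N$.

**Case II: $H=I$.** The optimal factor is $L/N$, attained with $r=s=L$ and $\omega=1/2$. For comparison, apply Halpern's iteration

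$$u^{k+1}=\frac{u^0+(k+1)Su^k}{k+2},\qquad S=S_yS_x,\tag{5.1}$$

with $r=s=L=1$ to $\Phi=-xy$, starting from $u^0=(1,1)$. The map $S$ reverses the sign of $x+y$, so $x^{N-1}+y^{N-1}=2/N$ for odd $N$. By Lemma 2.2 with $u'=S_xu$, the $N$th predictor has residual $(2/N,2/N)$. Its norm is $2L\|u^0-u^*\|/N$, twice the optimal guarantee.

**Case III: the limit $H=P_+$ with $rs=L^2$.** Interpret $\|\rho\|_{H^{-1}}$ as $\sup\{\rho^T\zeta\mid\|\zeta\|_H\le1\}$. The proof of the lower bound is unchanged and gives $C\ge1/N$.

Lieder [10] proved that, for a nonexpansive $S$ on a Hilbert space with fixed point $u^*$, the iteration (5.1) satisfies $\|u^k-Su^k\|\le2\|u^0-u^*\|/(k+1)$. By Lemma 2.1, this applies to $S_yS_x$ modulo $\ker P_+$. Lemma 2.2 then gives $C=1/N$ for the $N$th predictor. In this metric, the Halpern-accelerated PDHG is therefore exactly optimal among $N$-step methods, even on polyhedral convex problems.

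### 5.2 Complexity with Separate Tolerances

The two blocks of the residual often have different tolerances $\epsilon_x,\epsilon_y>0$. We write

$$\|(p,q)\|_\epsilon=\big(\|p\|^2/\epsilon_x^2+\|q\|^2/\epsilon_y^2\big)^{1/2}.$$

**Theorem 5.2** *Consider the problems that have a saddle point satisfying (4.2). For every $N\ge1$, the least worst-case value of $\inf_{\rho\in T(\hat u)}\|\rho\|_\epsilon$ over all $N$-step methods is*

$$\frac L{2N}\Big(\frac{R_x}{\epsilon_y}+\frac{R_y}{\epsilon_x}\Big).\tag{5.2}$$

*It is attained by (1.5) with*

$$\omega=\frac12,\qquad r=L\sqrt{\frac{\epsilon_xR_y}{\epsilon_yR_x}},\qquad s=\frac{L^2}r.\tag{5.3}$$

*In particular, (1.6) is the smallest $N$ for which a residual with $\|\rho\|_\epsilon\le1$ can be guaranteed.*

*Proof* On the problem of Theorem 4.3, every residual satisfies

$$\|\rho\|_\epsilon\ge\hat w^Tp/\epsilon_x+\hat v^Tq/\epsilon_y.$$

By (4.7), the right-hand side is $\kappa$ times (5.2). Letting $\kappa\to1$ proves the lower bound.

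For the upper bound, let $\rho=(p,q)$ be the residual of Theorem 3.2, and assume $\rho\ne0$. Since $P=\operatorname{diag}(rI,sI)$, the relations (3.2) and (4.2) give

$$N\big(\|p\|^2/r+\|q\|^2/s\big)\le\big(R_x^2\|p\|^2+R_y^2\|q\|^2\big)^{1/2}.$$

Put $k_1=R_x/\epsilon_y$, $k_2=R_y/\epsilon_x$, $\pi_1=\|p\|^2/\epsilon_x^2$ and $\pi_2=\|q\|^2/\epsilon_y^2$. Substituting (5.3) and dividing by $\epsilon_x\epsilon_y$, we get

$$\frac NL\cdot\frac{k_1\pi_1+k_2\pi_2}{\sqrt{k_1k_2}}\le(k_1^2\pi_1+k_2^2\pi_2)^{1/2}.$$

The arithmetic–geometric mean inequality gives

$$\begin{aligned}(k_1+k_2)(k_1\pi_1+k_2\pi_2)&=(k_1^2\pi_1+k_2^2\pi_2)+k_1k_2(\pi_1+\pi_2)\\&\ge2\sqrt{k_1k_2}\,(k_1^2\pi_1+k_2^2\pi_2)^{1/2}\,\|\rho\|_\epsilon.\end{aligned}$$

Combining the last two inequalities yields $\|\rho\|_\epsilon\le L(k_1+k_2)/(2N)$. □

Practical PDHG codes choose the ratio of the proximal parameters by balancing either distances [1] or residuals [5]. In (5.3), $r/L$ is the geometric mean of the distance ratio $R_y/R_x$ and the tolerance ratio $\epsilon_x/\epsilon_y$.

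The lower bound argument applies equally to the problem of Theorem 4.4, and gives (5.2) with $N+3$ in place of $N$. The scheme (1.5) uses $N$ products with $A^T$. Thus no deterministic method that accesses $A$ through products can save more than three of them in the worst case, even if all subproblems are free.

## 6 Conclusions

We have found the exact limit to which deterministic proximal methods can improve the nonergodic estimate of the generalized PDHG framework. The limit is attained by anchoring each half-step and adding one closing correction. The lower bound rests on the identity $\mu+\nu=2N$, which says that primal and dual progress draw on a single budget.

The hard problems have dimension proportional to $N$ and are built in response to the method. The argument therefore gives no bound for randomized methods or for a fixed dimension. Whether randomization can lower the constant in (5.2) remains open.
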